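\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}

\title{Learning to split decision trees: a short elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A top-down decision tree learner needs a splitting criterion, and the best choice depends on the
data. Balcan and Sharma proved that a near-optimal criterion in their $(\alpha,\beta)$-Tsallis
family can be learned from
$O(\epsilon^{-2}(t(\log|\cF|+\log t+c\log(B+c))+\log\frac1\delta))$ datasets, where $t$ is the
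tree size, $\cF$ is the class of node functions, $c$ is the number of labels and $\beta\le B$.
Their proof subdivides the parameter space at every round of the learner, and then invokes uniform
convergence for classes of bounded pseudo-dimension. We give a proof that needs neither step. It
ranks all trees at once, and it assumes only Rolle's theorem and Hoeffding's inequality. It also
gives the smaller bound $O(\epsilon^{-2}(t\log(|\cF|+1)+c\log(B+1)+\log\frac1\delta))$, with
explicit constants.
\end{abstract}

\section{Introduction}

Decision trees are usually grown greedily, by repeatedly making the split that most reduces some
measure of impurity. Gini impurity \cite{BFOS84}, entropy \cite{Qui86} and the criterion of Kearns
and Mansour \cite{KM96} are standard choices, and none of them is best on all data. Balcan and
Sharma \cite{BS24} placed all three in one family, the $(\alpha,\beta)$-Tsallis entropies, and
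proposed to choose the parameters by empirical risk minimization (ERM) over datasets drawn from the
domain of interest. Their main theorem \cite[Theorem 3.3]{BS24} says that
\begin{equation}\label{eq:old}
O\left(\frac1{\epsilon^2}\left(t\big(\log|\cF|+\log t+c\log(B+c)\big)+\log\frac1\delta\right)\right)
\end{equation}
datasets suffice for ERM to be $\epsilon$-optimal with probability $1-\delta$.

Their proof has a combinatorial half and a statistical half. The first follows the learner round by
round. For each parameter interval and its partial tree, it reduces the comparison of two splits to
an equation involving six leaves, counts the roots, and subdivides the interval. The second turns
the final number of intervals into a pseudo-dimension bound and applies a general uniform
convergence theorem. This theorem is needed in its sharp form, because \eqref{eq:old} has no factor
$\log(1/\epsilon)$. How much of this does the result require?

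\subsection{Our contributions}

We prove \eqref{eq:old} in a stronger form (Theorem \ref{thm:main}) and simplify both halves.

\begin{itemize}
\item \emph{No recursion over rounds.} The learner sees the parameters only through the way they
rank trees by impurity, and the list of all trees does not depend on the parameters. So we cut the
parameter space once, at the points where the ranking can change. We do not track partial trees or
examine the effect of a split.

\item \emph{No pseudo-dimension.} A two-paragraph lemma on step functions (Lemma \ref{lem:max}) and
a ghost sample replace both the shattering argument and the uniform convergence theorem, along with
the packing bounds behind that theorem.

\item \emph{A better bound.} We pay for the roots of an equation once, and not once per round. As a
result, the term $tc\log(B+c)$ in \eqref{eq:old} becomes $c\log(B+1)$, and the term $t\log t$
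disappears. If the depth of the tree is capped, the depth can replace $t$
(Proposition \ref{prop:depth}).
\end{itemize}

\noindent From the proof in \cite{BS24} we keep the plan of showing that the loss is piecewise
constant, and the observation that for integer $\beta$ the criterion expands into an exponential
sum in $\alpha$, whose zeros can be counted by Rolle's theorem. We prove this part in full as well.

\subsection{Related work}

{\it Data-driven algorithm design}. The learning model is due to Gupta and Roughgarden \cite{GR16};
see \cite{Bal20} for a survey. So is the idea of listing in advance every comparison that a greedy
algorithm could make \cite[Section 3.3]{GR16}. They apply it to the objects in an assignment
problem, and we apply it to whole trees. The round-by-round method used in \cite{BS24} comes from
parametric search and the analysis of branch-and-bound \cite{Meg78,BDSV18,BPSV22}. Later general
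frameworks \cite{BNS25,LNN26,NN26} treat richer parameter dependence, and they too work through the
pseudo-dimension. We know of no earlier simplification of the proof of \eqref{eq:old}.

{\it Uniform convergence}. For $N$ losses with $K$ pieces each, a union bound over all pieces gives
error of order $\sqrt{\log(NK)/N}$ \cite[Lemma B.4]{BSV20}. This is elementary, but the $\log N$
keeps it from giving \eqref{eq:old}. The sharp bounds for general classes \cite{Tal94,LLS01} remove
the logarithm by combining packing estimates with chaining \cite{Dud67}. Csik\'os and Mustafa
\cite{CM22} give a streamlined account for finite set systems, starting from Chernoff's bound. Our
Lemma \ref{lem:max} is a recursive form of chaining, in which the order on the parameters does the
work of the packing estimates. Up to constants its statement follows from the general theory, and
what we contribute is the direct proof. The ghost sample is the classical device of Vapnik and
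Chervonenkis \cite{VC71}.

\section{Preliminaries and definitions}\label{sec:prelim}

We work in the setting of \cite{BS24}, and write $[k]=\{1,\dots,k\}$. A dataset $D$ consists of $n$
points of a domain $\cX$ with labels in $[c]$. A decision tree is a binary tree whose internal nodes
carry functions from a finite class $\cF$ of maps $\cX\to\{0,1\}$, which route each point to a leaf.
Given $D$, let $w(l)$ be the number of points that reach leaf $l$, and let $p_i(l)$ be the fraction
of these with label $i$. Each leaf predicts its most frequent label. A splitting criterion $g_\rho$,
with parameter $\rho\in\cP$, gives a tree $T$ the impurity
\[
G_\rho(T)=\sum_l w(l)\,g_\rho\big(p_1(l),\dots,p_c(l)\big),
\]
where sums over $l$ always run over the leaves of $T$ with $w(l)>0$.

The {\it top-down learner} starts from a single leaf. In each of $t$ rounds it replaces the current
tree $T$ by a tree of least impurity among the trees $T_{l\to f}$ obtained by splitting one leaf $l$
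with one $f\in\cF$.\footnote{Read literally, the pseudocode in \cite{BS24} runs for $t+1$ rounds.
This affects only constants.} As is implicit in \cite{BS24}, ties are broken by a fixed rule that
does not depend on $\rho$. Let $\ell_D(\rho)\in[0,1]$ be the fraction of $D$ that the final tree
misclassifies. For a distribution $\cD$ over datasets and independent samples
$D_1,\dots,D_N\sim\cD$, put
\[
L(\rho)=\bbE_{D\sim\cD}\,\ell_D(\rho),\qquad
\hat L(\rho)=\frac1N\sum_{i=1}^N\ell_{D_i}(\rho).
\]
ERM returns a minimizer $\hat\rho$ of $\hat L$. A dataset matters only through its labels and the
values of $\cF$ on its points. There are finitely many possibilities for these and for the loss, so
$L$ and $\hat L$ attain their minima and no question of measurability arises.

\subsection{Two elementary tools}

The only probabilistic result we quote is Hoeffding's inequality \cite{Hoe63}: if $S$ is a sum of at
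most $N$ independent random variables, each confined to an interval of length $r$, then
\begin{equation}\label{eq:hoeffding}
\Pr\left[S-\bbE S>r\sqrt{Nu/2}\right]\le e^{-u}\qquad\text{for all }u>0.
\end{equation}
A function on a totally ordered set has {\it at most $k$ jumps} if the set can be partitioned into
at most $k+1$ intervals on each of which the function is constant. Single points count as intervals.

\begin{lemma}\label{lem:max}
Let $\cP$ be totally ordered, let $k$ be a positive integer, and let
$h_1,\dots,h_N:\cP\to[-1,1]$ have at most $k$ jumps each. If $\sigma_1,\dots,\sigma_N$ are
independent uniform signs, then for all $u>0$,
\[
\Pr\left[\max_{\rho\in\cP}\sum_{i=1}^N\sigma_ih_i(\rho)>\sqrt{8Nu}\right]\le16k\,e^{-u}.
\]
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. We may assume $16ke^{-u}\le1$. Keeping one
point from each interval of the common refinement of the $N$ partitions, we may also assume that
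$\cP$ is finite. A jump is then a change of one $h_i$ between two consecutive points, and there are
at most $Nk$ jumps in all. Working from left to right, cut $\cP$ into blocks, each as long as
possible subject to having at most $N/8$ jumps inside it. Every block but the last, together with
the cut that follows it, accounts for more than $N/8$ jumps. So there are at most $8k$ blocks, and
they do not depend on the signs.

Fix a block. The $h_i$ that are constant on it contribute one and the same sum at all its points.
By \eqref{eq:hoeffding}, this sum exceeds $\sqrt{2Nu}$ with probability at most $e^{-u}$. At most
$N/8$ functions remain. By the induction hypothesis with $2u$ in place of $u$, their contribution
exceeds $\sqrt{8(N/8)(2u)}=\sqrt{2Nu}$ somewhere in the block with probability at most
$16ke^{-2u}\le e^{-u}$. Since $2\sqrt{2Nu}=\sqrt{8Nu}$, a union bound over these two events for each
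block proves the lemma.
\end{proof}

\noindent The second tool is classical \cite[Part V]{PS76} and is also used in \cite{BS24}.

\begin{lemma}\label{lem:zeros}
A real exponential sum $E(x)=\sum_{j=1}^sa_je^{b_jx}$ either vanishes identically or has fewer than
$s$ real zeros.
\end{lemma}

\begin{proof}
We may assume that the $a_j$ are nonzero and the $b_j$ are distinct. If $s=1$ there is no zero. If
$s>1$, the derivative of $e^{-b_sx}E(x)$ is a sum of the same kind with $s-1$ terms. By induction it
has fewer than $s-1$ zeros, so by Rolle's theorem $E$ has fewer than $s$.
\end{proof}

\section{Learning the splitting criterion}\label{sec:split}

The $(\alpha,\beta)$-Tsallis entropy of \cite{BS24} is, up to a positive factor that does not affect
the learner,
\[
g_{\alpha,\beta}(p_1,\dots,p_c)=\frac1{\alpha-1}
\left(1-\Big(\sum_{i:\,p_i>0}p_i^\alpha\Big)^\beta\right).
\]
At $\alpha=1$ it is defined by continuity. The parameter $\rho=(\alpha,\beta)$ ranges over
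$\cP=(0,\infty)\times[B]$. We order $\cP$ first by $\beta$ and then by $\alpha$, so that it consists
of $B$ half-lines laid end to end.

\subsection{Sample complexity of ERM}

The proof first shows that each $\ell_D$ has few jumps in this order, and then applies Lemma
\ref{lem:max}. The benchmark is the best parameter in $\cP$.\footnote{The statement in \cite{BS24}
assumes $\beta\in[B]$ but writes ``$\beta\ge1$'' in the definition of the best parameters. Its proof
treats $\beta\in[B]$, and Appendix \ref{app:range} shows that this reading is necessary.}

\begin{theorem}\label{thm:main}
Let $K=2B(t+1)(B+1)^c(|\cF|+1)^{4t+2}$, let $\epsilon>0$ and $\delta\in(0,1)$, and let $\cD$ be any
distribution over datasets with $n$ examples. If
\[
N\ \ge\ \frac{18}{\epsilon^2}\ln\frac{34K}{\delta}
\ =\ O\left(\frac1{\epsilon^2}\left(t\log(|\cF|+1)+c\log(B+1)+\log\frac1\delta\right)\right),
\]
then with probability at least $1-\delta$ the parameter $\hat\rho$ returned by ERM satisfies
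$L(\hat\rho)\le\min_{\rho\in\cP}L(\rho)+\epsilon$. In particular, the number of samples in
\eqref{eq:old} suffices.
\end{theorem}

\begin{proof}
{\it Step 1: every $\ell_D$ has fewer than $K$ jumps.} Let $\cT$ be the set of all trees with at
most $t$ internal nodes, ignoring leaf labels. Listing the nodes in preorder and padding encodes
each tree as a word of length $2t+1$ over $\cF\cup\{\mathrm{leaf}\}$, so
$|\cT|\le M:=(|\cF|+1)^{2t+1}$. Fix $D$ and $\beta$. For $T\in\cT$ and $\alpha\ne1$,
\[
G_{\alpha,\beta}(T)=\frac{n-E_T(\alpha)}{\alpha-1},\qquad\text{where}\quad
E_T(\alpha)=\sum_lw(l)\Big(\sum_{i:\,p_i(l)>0}p_i(l)^\alpha\Big)^\beta.
\]
Multiplied out, the term for leaf $l$ is a linear combination of the exponentials
$(\prod_{i:\,p_i(l)>0}p_i(l)^{m_i})^\alpha$ with $m_i\in\{0,\dots,B\}$. So $E_T$ is an exponential
sum with at most $s:=(t+1)(B+1)^c$ terms.

Mark the point $\alpha=1$ and the positive zeros of every difference $E_T-E_{T'}$ that is not
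identically zero. By Lemma \ref{lem:zeros}, at most $1+\binom M2\cdot2s<M^2s$ points are marked.
These points and the open intervals they leave partition $(0,\infty)$ into at most $2M^2s$ pieces.
By continuity, the ranking of $\cT$ by impurity, including ties, is constant on each piece. The
learner only compares impurities of trees in $\cT$, so its output is constant on each piece too.
Over all $\beta\in[B]$ there are at most $2BM^2s=K$ pieces.

\medskip\noindent
{\it Step 2: ERM succeeds.} Let $u=\ln(34K/\delta)$, so that $\sqrt{u/(2N)}\le\epsilon/6$ and
$\sqrt{8u/N}\le2\epsilon/3$. Draw a second, independent sample $D_1',\dots,D_N'$, and let $\hat L'$
be its average loss. Each function $h_i=\ell_{D_i'}-\ell_{D_i}$ takes values in $[-1,1]$ and has at
most $2K$ jumps. Exchanging $D_i$ and $D_i'$ negates $h_i$, so multiplying the $h_i$ by independent
uniform signs does not change their joint distribution. Lemma \ref{lem:max}, applied with $k=2K$
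conditionally on the two samples, therefore gives
\begin{equation}\label{eq:ghost}
\Pr\left[\max_{\rho\in\cP}\big(\hat L'(\rho)-\hat L(\rho)\big)>2\epsilon/3\right]\le32Ke^{-u}.
\end{equation}
Fix a minimizer $\rho^*$ of $L$, and consider the inequalities
\[
L(\hat\rho)\ \le\ \hat L'(\hat\rho)+\frac\epsilon6
\ \le\ \hat L(\hat\rho)+\frac{5\epsilon}6
\ \le\ \hat L(\rho^*)+\frac{5\epsilon}6
\ \le\ L(\rho^*)+\epsilon.
\]
By \eqref{eq:hoeffding}, the first and the last each fail with probability at most $e^{-u}$, because
$\hat\rho$ is independent of the second sample and $\rho^*$ is fixed. The second fails only on the
event in \eqref{eq:ghost}. The third holds by the definition of ERM. So all four hold except with
probability at most $34Ke^{-u}=\delta$.
\end{proof}

\begin{remark}
Step 1 also improves the pseudo-dimension bound of \cite{BS24}. On any $m$ datasets the vector of
losses takes at most $mK$ values, so shattering them requires $2^m\le mK$, and hence $m=O(\log K)$.
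A reader who takes the sharp uniform convergence theorem for granted, as \cite{BS24} does, can
therefore omit Lemma \ref{lem:max} and Step 2.
\end{remark}

\subsection{Extension to trees of bounded depth}

The experiments in \cite{BS24} limit the depth of the tree. In that case it pays to rank splits
instead of trees. Scores that depend only on the path to a node were used to obtain depth-dependent
bounds for branch-and-bound in \cite{BDSV18,BPSV22}.

\begin{proposition}\label{prop:depth}
Suppose the learner splits only leaves of depth less than $d$, and stops early if there are none.
Then the guarantee of Theorem \ref{thm:main} holds with $K=6B(B+1)^c(2|\cF|)^{2d}$. Thus
$O(\epsilon^{-2}(d\log(2|\cF|)+c\log(B+1)+\log\frac1\delta))$ samples suffice, whatever the value
of $t$.
\end{proposition}

\begin{proof}
In each round the learner minimizes $G_\rho(T_{l\to f})-G_\rho(T)$. This change involves only $l$
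and its two children. For fixed $D$ and $\beta$ it therefore equals $1/(\alpha-1)$ times an
exponential sum with at most $s=3(B+1)^c$ terms, and this sum is determined by $f$ and the path to
$l$. There are at most $\sum_{j<d}(2|\cF|)^j|\cF|\le M:=(2|\cF|)^d$ pairs of a path and a function.
Ranking these pairs in place of $\cT$ in Step 1 gives at most $2BM^2s=K$ pieces. Step 2 is
unchanged.
\end{proof}

\section{Conclusion}

The guarantee for tuning the $(\alpha,\beta)$-Tsallis criterion rests on two facts. The ranking of
all trees changes a bounded number of times as the parameters vary, and random signed sums of step
functions are uniformly small. Both have short direct proofs. Step 2 uses nothing about trees, so it
applies to any one-parameter tuning problem whose losses lie in $[0,1]$ and have boundedly many
jumps. It does rely on a total order, and it would be useful to have an equally short argument for
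several continuous parameters. We have not addressed lower bounds or the running time of ERM.

\appendix

\section{The range of $\beta$ in Section \ref{sec:split}}\label{app:range}

This example is not used in the proof. It shows that ERM over $\beta\in[B]$ cannot in general compete
with all $\beta\ge1$, however many samples it has.

Take $B=t=1$ and $\cF=\{f_1,f_2\}$. Let $\cD$ be concentrated on one dataset of $36$ points, with two
large classes of nine points each and nine small classes of two points each. The function $f_1$
separates the large classes from the small ones, and the resulting tree $T_1$ makes $9+16=25$ errors.
The function $f_2$ sends one large class and one point of every small class to each side, and the
resulting tree $T_2$ makes $18$ errors. In the notation of Step 1,
\[
E_{T_1}(\alpha)=18\left(2^{(1-\alpha)\beta}+9^{(1-\alpha)\beta}\right),\qquad
E_{T_2}(\alpha)=36\left(2^{-\alpha}+9\cdot18^{-\alpha}\right)^\beta.
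\]
For $\beta=1$ and every $\alpha>0$ we get
$G_{\alpha,1}(T_2)-G_{\alpha,1}(T_1)=18\int_9^{18}x^{-\alpha}\,dx>0$, so the learner returns $T_1$.
At $(\alpha,\beta)=(\frac12,12)$ we have $G_{\alpha,\beta}(T)=2(E_T(\frac12)-36)$ and
$E_{T_2}(\frac12)=18\cdot524288<18\cdot531505=E_{T_1}(\frac12)$, so it returns $T_2$. Every parameter
available to ERM is thus worse than $(\frac12,12)$ by $7/36$.

\end{document}
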